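# Discontinuous Feedback with Delays: Generalized Solutions and Obstructions to Robust Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback loop that is discontinuous only in delayed measurements has unique solutions in the ordinary sense, so it seems to need no regularization. We show that small additive disturbances, acting in all state directions, regularize it anyway. Consider a Lipschitz plant and any locally bounded Borel feedback with finitely many constant positive delays and exact measurements. For any finite horizon and bounded region, there is a rapidly periodic smoothing of the loop whose solutions are all shadowed by exact solutions with an arbitrarily small extra disturbance. Hence uniform practical stabilization in spite of such disturbances is subject to the classical obstructions: Brockett's condition (for time-invariant feedback, with convexified velocities) and contractibility. For the nonholonomic integrator, static feedback can tolerate small delays or small disturbances, but never both. For plants without memory, we also prove that a static feedback is robust to small time-varying delays and to disturbances that are small in the mean if and only if it decreases a smooth Lyapunov function.

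**Key words.** Time delay, discontinuous feedback, generalized solutions, hybrid systems with memory, Brockett's condition, robust stability.

**AMS subject classifications.** 34K35, 34A36, 93D09, 93D15

## 1. Introduction

Many nonlinear systems cannot be stabilized by continuous static feedback. The nonholonomic integrator violates Brockett's condition [5], and a rotating rigid body has a state space that is not contractible [4]. Both obstructions persist for discontinuous feedback if it is interpreted through Filippov or Krasovskii solutions [10, 19, 21]. The usual justification for these solutions is measurement noise, which generates them in the limit [13, 14, 22]. In the presence of noise, a static stabilizer exists only if there is a smooth control Lyapunov function [17].

With exact measurements, the obstructions disappear. Every asymptotically controllable system has a discontinuous stabilizer [8]. On bounded regions, it even has a patchy feedback whose ordinary solutions approach the origin in spite of small disturbances [1, 2].

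Liu and Teel [18] extended generalized solutions and robust stability to hybrid systems with memory. Their flow maps are outer semicontinuous and convex-valued, and their perturbations include errors in the measured past. A delayed discontinuous feedback does not have this regularity. It does not need it for existence either, since the method of steps gives unique solutions. This raises a basic question about the framework. Is regularization forced on a system with delays, or can a discontinuous feedback with exact but late measurements still avoid the obstructions? The results that we know concern particular laws, such as delayed relays [12] and a discontinuous law for the nonholonomic integrator, whose basin is observed to grow under a small delay [6].

This paper answers the question for arbitrary Borel feedback. There are three contributions.

First, for any constant positive delays, small disturbances make the loop imitate a smoothed loop (Theorem 1). For control-affine plants, whatever practical stabilization a Borel feedback achieves robustly is therefore achieved, with arbitrarily small losses, by a time-varying feedback that is locally Lipschitz in the measurements (Corollary 1).

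Second, Brockett's condition and the contractibility obstruction hold for the ordinary solutions of delayed loops (Theorems 2 and 3). We assume a uniform convergence time and tolerance of small disturbances in all directions of the state space. We assume no measurement noise, no uncertainty in the delays, and no regularity of the feedback beyond measurability and local boundedness. These results cannot be obtained by passing to Filippov solutions, because some of those are not limits of perturbed solutions (Remark 2).

Third, for plants without memory and one delay, we identify all limits of perturbed solutions when the feedback is piecewise regular or the delay has arbitrarily small jitter (Theorem 4). This gives a counterpart of the Ledyaev–Sontag theorem [17], with small delays and disturbances small in the mean in place of noise (Theorem 5).

Smoothing a nonlinearity by dither is an old idea [16, 25]. There the dither is added to the argument of the nonlinearity and may be arbitrarily fast. Here it must pass through the plant, so it is slow, and the chattering that it causes returns one delay later. The new step is a hierarchy of dither amplitudes, arranged in time like a Rokhlin tower, that keeps this chattering under control.

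Section 2 fixes the setting. Section 3 proves the shadowing theorem, and Section 4 derives the obstructions. Section 5 treats Krasovskii solutions and small delays.

## 2. Preliminaries

**Notation.** We write $|\cdot|$ for the maximum norm, $\mathbb B$ for its closed unit ball, and $\|\cdot\|$ for the (essential) supremum norm. The delays are $0<h_1<\dots<h_\ell=H$. The phase space is $\mathcal M=C([-H,0],\mathbb R^n)$, whose elements are memory arcs without jumps in the language of [18]. We write $x_t(s)=x(t+s)$ and identify a vector with the corresponding constant arc.

### 2.1. Closed loops with memory

We consider

$$
\dot x(t)=f(x_t,u(t))+d(t),\qquad u(t)=k\big(t,x(t-h_1),\dots,x(t-h_\ell)\big),\tag{2.1}
$$

where the disturbance $d$ is measurable and locally bounded. The following assumption is in force throughout.

**Assumption 1.**

- (A1) The map $f:\mathcal M\times\mathbb R^m\to\mathbb R^n$ is Lipschitz on bounded sets.
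- (A2) The feedback $k:\mathbb R\times(\mathbb R^n)^\ell\to\mathbb R^m$ is Borel, and it is bounded on $\mathbb R\times Y$ for every bounded set $Y$.

The map $f$ may contain state delays, undelayed Lipschitz feedback, and the dynamics of a Lipschitz compensator. In the last case, $d$ also acts on the compensator. The feedback is *static* if it does not depend on $t$.

On each time interval of length $h_1$, the input is a bounded measurable function determined by the past. Thus (2.1) has a unique maximal Carathéodory solution from each initial arc. We call such solutions *exact*.

**Definition 1.** Let $0<r<R$ and $\delta\ge0$. A loop *steers $R$ to $r$ with margin $\delta$* if there are $B\geq R$ and $T>0$ with the following property. For every $t_0$, each solution with $\|x_{t_0}\|\le R$ and $\|d\|\le\delta$ satisfies $|x(t)|\le B$ for $t\ge t_0$, and $|x(t)|\le r$ for $t\ge t_0+T$.

This asks for practical stabilization on a single annulus. It follows from input-to-state stability, or from a semiglobal practical $\mathcal{KL}$ estimate under small disturbances.

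### 2.2. Smoothing and regularization

A *schedule* is a periodic step function $\eta:\mathbb R\to(0,1]$. Let $\zeta_1,\dots,\zeta_\ell$ be independent and uniformly distributed on $\mathbb B$. The *smoothed loop* is

$$
\dot x(t)=F_\eta(t,x_t)+d(t),\tag{2.2}
$$

$$
F_\eta(t,\varphi)=\mathbb E\,f\Big(\varphi,\;k\big(t,(\varphi(-h_a)+\eta(t-h_a)\zeta_a)_{a=1}^{\ell}\big)\Big).
$$

Translation by $z$ changes the uniform law on $\eta\mathbb B$ by at most

$$
n|z|/(2\eta)\tag{2.3}
$$

in total variation. Hence $F_\eta$ is Lipschitz in $\varphi$ on bounded sets, uniformly in $t$. If $f$ is affine in $u$, then (2.2) is the same plant under a feedback that is locally Lipschitz in the measurements.

For static $k$, let

$$
K(y)=\bigcap_{s>0}\overline{k(y+s\mathbb B)}.
$$

This map is upper semicontinuous with compact values. Replacing $f(x_t,k(y))$ by $\operatorname{co}f(x_t,K(y))$ gives the *Krasovskii regularization*, which has the semicontinuity and convexity asked for in [18].

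We use two known results. The first is a form of the convergence theorem [3, Theorem 1.4.1].

**(C)** Suppose that equi-Lipschitz functions $z_j$ converge uniformly to $z$, and that $\operatorname{dist}(\dot z_j(t),\Phi(t))\to0$ almost everywhere, where each $\Phi(t)$ is compact and convex. Then $\dot z(t)\in\Phi(t)$ almost everywhere.

The second is Horn's fixed point theorem [15].

**(H)** Let $S_0\subset S_1\subset S_2$ be nonempty convex subsets of a Banach space $X$, with $S_0,S_2$ compact and $S_1$ open in $S_2$. Let $P:S_2\to X$ be continuous. Suppose that, for some $j_0\geq1$, we have $P^jS_1\subset S_2$ for $1\le j<j_0$ and $P^jS_1\subset S_0$ for $j_0\le j<2j_0$. Then $P$ has a fixed point in $S_0$.

## 3. Shadowing of smoothed solutions

**Theorem 1.** *Let $B,T>0$ and $\varepsilon\in(0,1)$. There is a schedule $\eta$, whose period and values are at most $\varepsilon$, with the following property. Let $\bar x$ be any solution to (2.2) on $[t_0-H,t_1]$, with disturbance $\bar d$, such that $t_1\le t_0+T$ and $\|\bar x\|\le B$. Then (2.1) has an exact solution $x$ on the same interval, with a disturbance $d$, such that*

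$$
\|x-\bar x\|\le\varepsilon,\qquad \|d-\bar d\|\le\varepsilon,
$$

*and $x-\bar x$ is $\varepsilon$-Lipschitz on $[t_0-H,t_0]$.*

The theorem follows from a lemma in which the plant and the feedback no longer appear.

**Lemma 1.** *Let $L,T>0$ and $\varepsilon\in(0,1)$. There is a schedule $\eta$, whose period and values are at most $\varepsilon$, with the following property. Let $t_0\in\mathbb R$, and let $G:[t_0,t_0+T]\times(\mathbb R^n)^\ell\to L\mathbb B$ be Borel, with*

$$
\mathbb E\,G\big(t,\eta(t-h_1)\zeta_1,\dots,\eta(t-h_\ell)\zeta_\ell\big)=0\quad\text{for all }t.\tag{3.1}
$$

*Then there is a Lipschitz function $e:[t_0-H,t_0+T]\to\varepsilon\mathbb B$ such that $|\dot e|\le\varepsilon$ almost everywhere before $t_0$, and*

$$
\big|\dot e(t)-G\big(t,e(t-h_1),\dots,e(t-h_\ell)\big)\big|\le\varepsilon\quad\text{almost everywhere after }t_0.
$$

The idea is as follows. A slow random dither of amplitude $\eta$ averages $G$ out, but it leaves a residual error much larger than $\eta$. One delay later, a much larger dither is needed to hide that error. We therefore let $\eta$ grow steeply within each period, and we choose the period so that each delay advances the phase slightly. The growth requirement then fails only on a small part of each period.

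**Proof of Lemma 1.** **(The schedule.)** Put $M=\lceil T/h_1\rceil$ and $c=1+4L/\varepsilon$. Define

$$
\theta_0=0,\qquad \theta_j=c(\theta_{j-1}+\theta),
$$

where $\theta>0$ is so small that $\theta_M<1$.

Choose a period $p$ that is smaller than $h_1$ and than every gap $h_{a+1}-h_a$, such that $(L+2)p\le\varepsilon$ and the fractional part of each $h_a/p$ lies in $(0,\theta]$. Such a $p$ exists. By Dirichlet's approximation theorem, there are arbitrarily large integers $q$ for which every $qh_a$ is within $\theta h_1/(4H)$ of an integer, and we can take $1/p=q+\theta/(2H)$. Next choose an integer $J$ such that all these fractional parts are at least $1/J$.

The *phase* $\vartheta(t)$ is the fractional part of $t/p$, and the *index* of $t$ is $i(t)=\lfloor J\vartheta(t)\rfloor+1$. By the choice of $p$ and $J$,

$$
\vartheta(t)\ge\theta\quad\Longrightarrow\quad \vartheta(t-h_a)\ge\vartheta(t)-\theta\ \text{ and }\ i(t-h_a)<i(t)\ \text{ for all }a.\tag{3.2}
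$$

We shall choose integers $N_1\ge\dots\ge N_J\ge3$. Put

$$
\lambda_i=\frac1{N_i},\qquad \eta_i=\frac{\varepsilon p\lambda_i^2}{2J},\qquad\gamma_i=\lambda_i\eta_i,\qquad \eta(t)=\eta_{i(t)}.
$$

Fix $N_J$ so that $\gamma_J\le L\theta p$. The other $N_i$ are chosen in Claim A, independently of $G$ and $t_0$. From now on we measure time from $t_0$. This only adds an offset to the phase, which plays no role.

**(A random candidate.)** Each period consists of $J$ slots of length $p/J$, one for each index. Divide every slot of index $i$ into $N_i$ equal *cells*. The first and last fractions $\lambda_i$ of a cell are its *ramps*, and the rest is its *plateau*.

For each cell of index $i$, draw an independent vector uniformly from $\eta_i\mathbb B$. Let $w$ equal this vector on the plateau, vanish at the ends of the cell, and be affine on the ramps. Then $|\dot w|\le\varepsilon/2$.

Call a time $t\le T$ *regular* if $t\le0$, or if $t\in((j-1)h_1,jh_1]$ and $\vartheta(t)\ge\theta_j$ for some $j\geq1$. Define a residual $\rho$ by $\rho=0$ on $[-H,0]$ and

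$$
\dot\rho(t)\in\Gamma(t)-\tfrac\varepsilon2\operatorname{Sgn}\rho(t),\qquad
\Gamma(t)=G\Big(t,\big((w+\tilde\rho)(t-h_a)\big)_{a=1}^\ell\Big).\tag{3.3}
$$

Here Sgn acts componentwise, with $\operatorname{Sgn}0=[-1,1]$. The function $\tilde\rho$ is a truncation of $\rho$: we set $\tilde\rho(t)=0$ if $t$ is regular and $|\rho(t)|>\gamma_{i(t)}$, and $\tilde\rho(t)=\rho(t)$ otherwise.

Given $\Gamma$, the monotone inclusion in (3.3) has a unique solution, which depends continuously on $\Gamma\in L^1$. The method of steps therefore defines $\rho$ as a measurable function of the random vectors. Moreover, $\rho(t)$ depends only on the values of $w$ up to time $t-h_1$. Integrating each component from its last zero gives

$$
|\rho(t)|\le\max_{0\le s\le t}\Big(\Big|\int_s^t\Gamma\Big|-\frac\varepsilon2(t-s)\Big).\tag{3.4}
$$

Let $E$ consist of the times $t\in(0,T]$ such that $t\in((j-1)h_1,jh_1]$ and $\vartheta(t)\ge\theta_{j-1}+\theta$ for some $j$. By (3.2), if $t\in E$, then all the times $t-h_a$ are regular and have index less than $i(t)$. Put

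$$
E_i=\{t\in E:i(t)\le i\},\qquad Z_i=\max_{0\le s\le t\le T}\Big|\int_{[s,t]\cap E_i}\Gamma\Big|.
$$

**Claim A.** *The integers $N_{J-1},\dots,N_1$ can be chosen so that, with positive probability, $Z_i\le\gamma_i$ for all $i$.*

**Proof of Claim A.** The set $E_1$ is empty, because $\theta\ge1/J$. Let $i\ge2$ and write $\lambda=\lambda_{i-1}$. Call a pair $(t,t')\in E_i\times E_i$ *separated* if the $2\ell$ times $t-h_a$ and $t'-h_a$ lie on the plateaus of pairwise distinct cells.

All these times have index less than $i$. The cells with such indices have length at most $\lambda$, and their ramps take up a fraction at most $2\lambda$. Also, $t-h_a$ and $t-h_b$ never share a cell when $a\ne b$. Hence the pairs that are not separated have measure at most $C_1\lambda$, where $C_1$ depends only on $\ell$ and $T$.

For a separated pair, order the times as $s_1<\dots<s_{2\ell}$, and put $Y_b=w(s_b)+\tilde\rho(s_b)$. Condition on the random vectors of all cells preceding the cell of $s_b$. This determines $Y_1,\dots,Y_{b-1}$. It also determines $\tilde\rho(s_b)$, since cells are shorter than $h_1$. The vector $w(s_b)$ remains uniform on $\eta(s_b)\mathbb B$.

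Because $s_b$ is regular, the truncation gives $|\tilde\rho(s_b)|\le\lambda\eta(s_b)$. By (2.3), the conditional law of $Y_b$ is within $n\lambda/2$ of the uniform law on $\eta(s_b)\mathbb B$. Summing over $b$, the joint law of the $Y_b$ is within $n\ell\lambda$ of the product of these uniform laws.

Under the product law, the values of $G$ at $t$ and at $t'$ are independent, and they are centered by (3.1). Thus, for each component $\alpha$,

$$
|\mathbb E\,\Gamma^\alpha(t)\Gamma^\alpha(t')|\le2L^2n\ell\lambda .
$$

Integrating over all pairs, we obtain

$$
\mathbb E\Big(\int_{[0,t]\cap E_i}\Gamma^\alpha\Big)^2\le C_2\lambda_{i-1},\qquad 0\le t\le T,
$$

where $C_2$ depends only on $n,\ell,L,T$.

The integral is $L$-Lipschitz in $t$. If its components are at most $\gamma_i/4$ in absolute value on a grid of mesh $\gamma_i/(4L)$, then $Z_i\le\gamma_i$. Chebyshev's inequality therefore gives

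$$
\mathbb P(Z_i>\gamma_i)\le n\Big(\frac{4LT}{\gamma_i}+2\Big)\frac{16C_2\lambda_{i-1}}{\gamma_i^2}.
$$

For $i=J,J-1,\dots,2$ in turn, choose $N_{i-1}\geq N_i$ so large that this bound is less than $1/J$. The claim follows. ∎

Fix an outcome for which $Z_i\le\gamma_i$ for all $i$.

**Claim B.** *We have $|\rho(t)|\le\gamma_{i(t)}$ at every regular time $t$. In particular, $\tilde\rho=\rho$.*

**Proof of Claim B.** Let $t\in((j-1)h_1,jh_1]$ be regular, and put $b=\theta_{j-1}+\theta$. Every time in $(0,t]$ with phase at least $b$ belongs to $E$. Let $t^*=t-(\vartheta(t)-b)p$, which is the last time before $t$ with phase $b$. Since $\vartheta(t)\geq cb$,

$$
p\ge t-t^*\ge 4Lbp/\varepsilon .
$$

We estimate the expression in (3.4). If $s\ge t^*$, then $(s,t]\subset E_{i(t)}$, so the integral is at most $Z_{i(t)}\le\gamma_{i(t)}$.

If $s<t^*$, let $\nu\ge1$ be the number of intervals of phase $[0,b)$ that meet $[s,t]$. Then

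$$
t-s\ge(\nu-1)p+(t-t^*)\ge4\nu Lbp/\varepsilon .
$$

Splitting $[s,t]$ into its parts inside and outside $E$, and using $Z_J\le L\theta p\le Lbp$, we get

$$
\Big|\int_s^t\Gamma\Big|\le Z_J+\nu Lbp\le2\nu Lbp\le\frac\varepsilon2(t-s).
$$

The claim now follows from (3.4). ∎

**(Conclusion.)** Put $e=w+\rho$. By Claim B, $\Gamma(t)=G(t,e(t-h_1),\dots,e(t-h_\ell))$. By (3.3), $|\dot e-\Gamma|\le\varepsilon$ on $[0,T]$. Before time $0$ we have $e=w$.

Since $\theta_M<1$, every interval $[t-p,t]$ contains a regular time. Hence $|\rho|\le\gamma_J+(L+1)p$, and so $|e|\le(L+2)p\le\varepsilon$. ∎

**Proof of Theorem 1.** Let $L_0$ bound $|f(\varphi,k(t,y))|$ for $\|\varphi\|,|y|\le B+1$. Let $L_1$ be a Lipschitz constant of $f$ for these arcs and inputs. Apply Lemma 1 with $L=2L_0+1$, and with $\varepsilon/(1+L_1)$ in place of $\varepsilon$.

Given $\bar x$, put $\bar y(t)=(\bar x(t-h_a))_{a=1}^\ell$. For $t\le t_1$ and $|z|\le1$, define

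$$
G(t,z)=f\big(\bar x_t,k(t,\bar y(t)+z)\big)-F_\eta(t,\bar x_t),
$$

and set $G=0$ elsewhere. This function is Borel and bounded by $L$, and it satisfies (3.1).

Let $e$ be given by the lemma, and put $x=\bar x+e$. With $u(t)=k(t,x(t-h_1),\dots,x(t-h_\ell))$, we have

$$
|\dot x(t)-f(\bar x_t,u(t))-\bar d(t)|\le\varepsilon/(1+L_1).
$$

Replacing $\bar x_t$ by $x_t$ adds an error of at most $L_1\varepsilon/(1+L_1)$. ∎

**Corollary 1.** *Suppose that (2.1) steers $R$ to $r$ with margin $\delta>0$ and bound $B$. Let $0<\varepsilon<\min\{1,\delta,(R-r)/2\}$. Then, for some schedule whose period and values are at most $\varepsilon$, the loop (2.2) steers $R-\varepsilon$ to $r+\varepsilon$ with margin $\delta-\varepsilon$ and bound $B+\varepsilon$.*

**Proof.** Let $T$ be as in Definition 1. Apply Theorem 1 with bound $B+1$ and horizon $2T+H$. Consider a solution $\bar x$ to (2.2) with $\|\bar x_{t_0}\|\le R-\varepsilon$ and $\|\bar d\|\le\delta-\varepsilon$.

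Within the horizon, as long as $|\bar x|\le B+1$, it is $\varepsilon$-close to an exact solution to which Definition 1 applies. Hence $|\bar x|\le B+\varepsilon$ on the whole horizon, and $|\bar x|\le r+\varepsilon$ on $[t_0+T,t_0+2T+H]$. Since $r+\varepsilon<R-\varepsilon$, the argument can be repeated from time $t_0+T+H$, and so on. ∎

For a control-affine plant, the new feedback is locally Lipschitz in the measurements. It therefore also tolerates small measurement noise, although no such tolerance was assumed for $k$.

## 4. Obstructions to robust stabilization

### 4.1. Brockett's condition

Time-varying feedback can in general evade Brockett's condition. The smoothed loop cannot, because its period is arbitrarily small while its margin stays fixed. The use of an asymptotic fixed point theorem below follows the classical proofs for continuous feedback (see [26]).

**Theorem 2.** *Let $k$ be static, and suppose that (2.1) steers $R$ to $r$ with margin $\delta>0$. Then*

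$$
\delta\mathbb B\subset\bigcup_{|\xi|\le r}\operatorname{co}f\big(\xi,K(\xi,\dots,\xi)\big).\tag{4.1}
$$

*In particular, if $f$ is affine in $u$, then $\{f(\xi,u):\xi\in r\mathbb B,\ u\in\mathbb R^m\}$ contains $\delta\mathbb B$.*

**Proof.** Fix $v$ with $|v|<\delta$, and take $\varepsilon<\delta-|v|$ as in Corollary 1. Consider (2.2) with $d\equiv-v$. It is periodic, with a period $p\le\varepsilon$.

Replace the argument $\varphi$ of $F_\eta$ by its componentwise saturation at level $B+1$. This does not affect solutions that stay in $(B+1)\mathbb B$. The right-hand side becomes globally Lipschitz, and it is bounded by a constant $\Lambda$ independent of $\varepsilon$. Let $P:\mathcal M\to\mathcal M$ be the period map, and put

$$
S_2=\{\varphi:\|\varphi\|\le B+1,\ \varphi\text{ is }\Lambda\text{-Lipschitz}\},
$$

$$
S_1=\{\varphi\in S_2:\|\varphi\|<R-\varepsilon\},\qquad S_0=\{\varphi\in S_2:\|\varphi\|\le r+\varepsilon\}.
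$$

By Corollary 1, $P^jS_1\subset S_2$ for all $j$, and $P^jS_1\subset S_0$ for all large $j$. By (H), there is a $p$-periodic solution $\bar x$ in $(r+\varepsilon)\mathbb B$. It stays within $\Lambda\varepsilon$ of $\xi_\varepsilon=\bar x(0)$.

Integrating over one period gives

$$
v=\frac1p\int_0^pF_\eta(t,\bar x_t)\,dt .
$$

Thus $v$ lies in the closed convex hull of the values $f(\varphi,k(y))$ with $\varphi$ and every $y_a$ within $(\Lambda+1)\varepsilon$ of $\xi_\varepsilon$. Let $\varepsilon\to0$ along a sequence for which $\xi_\varepsilon\to\xi$. Then $|\xi|\le r$ and $v\in\operatorname{co}f(\xi,K(\xi,\dots,\xi))$.

The right-hand side of (4.1) is closed, so it also contains the boundary of $\delta\mathbb B$. ∎

The proof uses Definition 1 only for initial arcs with Lipschitz constant at most $\Lambda+1$. So the conclusion is not caused by rough initial data.

**Example 1.** Consider the nonholonomic integrator in chained form,

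$$
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2.\tag{4.2}
$$

The velocity $(0,0,s)$ with $s\ne0$ is never attained. By Theorem 2, no static locally bounded Borel feedback steers any $R$ to any $r<R$ with positive margin. This holds for every choice of positive delays.

Without delays, patchy feedback tolerates small disturbances [2]. The next result, proved in Appendix A, shows that delays alone can also be tolerated. The obstruction therefore comes from the combination of the two.

**Proposition 1.** *For all $0<r<R$, there are a static feedback $k$ and $h_0>0$ such that (4.2), with $u(t)=k(x(t-h))$, steers $R$ to $r$ with margin $0$ for every $h\in(0,h_0]$.*

### 4.2. Contractibility

Let $X\subset\mathbb R^n$ be a smooth embedded submanifold without boundary. An open set, such as the complement of an obstacle, is allowed. Consider $\dot x=f(x,u)+d$ on $X$, where $f$ is locally Lipschitz, and both $f$ and $d$ are tangent to $X$. The input is given by (2.1). The feedback $k$ is Borel on $\mathbb R\times X^\ell$ and bounded on $\mathbb R\times Y$ for compact $Y$.

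**Theorem 3.** *Let $Q,Q',N\subset X$ be compact, with $N$ contained in a contractible open subset $O$ of $X$. Let $\delta,T>0$. Suppose that $x([0,T])\subset Q'$ and $x(T)\in N$ for every exact solution with $\|d\|\le\delta$ whose initial arc is $\delta$-Lipschitz and lies within $\delta$ of a point of $Q$. Then $Q$ is contractible in $X$. In particular, $Q=X$ is impossible if $X$ is compact and has positive dimension.*

**Proof.** Let $\pi$ be the projection of a tubular neighborhood onto $X$. Let $\chi$ be a smooth cutoff with compact support in this neighborhood, equal to $1$ near $Q'$. Extend the plant as $\chi(x)f(\pi x,u)$. Extend the feedback as $k(t,\pi y_1,\dots,\pi y_\ell)$ when all $y_a\in\operatorname{supp}\chi$, and by zero otherwise. The extensions satisfy Assumption 1.

Apply Theorem 1 with a small $\varepsilon$. For $\xi\in Q$, let $\bar x(\cdot,\xi)$ solve (2.2) from the constant arc $\xi$, with zero disturbance. It depends continuously on $\xi$. It stays in $X$, because an average of tangent vectors is tangent.

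As long as $\bar x$ remains in a small fixed neighborhood of $Q'$, its shadowing solution $x$ stays where $\chi=1$, and

$$
\frac{d}{dt}\pi x=D\pi(x)\big(f(\pi x,u)+d\big)=f(\pi x,u)+O(\varepsilon).
$$

Thus $\pi x$ is an exact solution on $X$, and for small $\varepsilon$ the hypothesis applies to it. It follows that $\bar x$ stays within $O(\varepsilon)$ of $Q'$ up to time $T$, and that $\bar x(T,\xi)\in O$. So $\bar x$ is a homotopy from the inclusion of $Q$ to a map into $O$.

The last assertion holds because a closed manifold of positive dimension is not contractible. ∎

For example, no such feedback stabilizes a point of $SO(3)$ globally, uniformly and robustly, even if it depends on time.

**Remark 1.** Controllers with jumps escape these obstructions. For asymptotically controllable plants without memory, the sample-and-hold feedbacks of [7, 23] and the hybrid feedbacks of [20] tolerate small disturbances and small measurement errors on bounded regions. A small delay produces only a small measurement error there. Theorems 2 and 3 show that the held value or logic state of these controllers cannot be replaced by finitely many delayed values of the plant state.

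## 5. Krasovskii solutions and small delays

In this section the plant has no memory, $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is locally Lipschitz, and $k$ is static. We allow one measurable time-varying delay:

$$
\dot x(t)=f\big(x(t),k(x(t-\tau(t)))\big)+d(t).\tag{5.1}
$$

The Krasovskii regularization for the constant delay $h$ is

$$
\dot x(t)\in\operatorname{co}f\big(x(t),K(x(t-h))\big)+d(t).\tag{5.2}
$$

**Definition 2.** The feedback $k$ is *piecewise regular* if, for every $y$ and $u\in K(y)$, there is a nonempty open set of vectors $z$ such that $k$ is continuous at $y+sz$ for all small $s>0$, and $k(y+sz)\to u$ as $s\downarrow0$.

This covers feedbacks given by continuous laws on the closures of the cells of a locally finite partition into Lipschitz domains, if $k$ takes one of the adjacent values on each interface.

**Theorem 4.** *Let $h>0$, and let $\bar d$ be bounded and measurable. A continuous function $\bar x$ on $[-h,T]$ solves (5.2) with disturbance $\bar d$ if and only if it is a uniform limit of exact solutions to (5.1) with $\|\tau_j-h\|\to0$ and $\|d_j-\bar d\|\to0$. If $k$ is piecewise regular, one can take $\tau_j\equiv h$.*

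**Proof.** Limits solve (5.2), by (C) and the upper semicontinuity of $K$.

For the converse, we use induction over $t_0=0,h,2h,\dots$. The induction statement is that arbitrarily good approximations exist on $[-h,t_0]$, with inputs that use only values of the state up to time $t_0-h$. For $t_0=0$, take $\bar x$ itself.

Let $t_1=\min\{t_0+h,T\}$ and $I=[t_0-h,t_1-h]$, and fix $\varepsilon>0$. Apply Aumann's convexity theorem on the cells of a fine partition of $I$, followed by Filippov's selection lemma [3, 11]. This gives a measurable $u(s)\in K(\bar x(s))$, $s\in I$, such that

$$
\Big|\bar x(t)-\bar x(t_0)-\int_{t_0}^t\big(f(\bar x(s),u(s-h))+\bar d(s)\big)ds\Big|\le\varepsilon,\qquad t\in[t_0,t_1].\tag{5.3}
$$

Let $x$ be an approximation up to $t_0$, whose accuracy is chosen last. We shall construct a function $w$ supported in $I$, with $|w|,|\dot w|\le\varepsilon$. It will be such that the input generated by $x+w$ on $[t_0,t_1]$ is within $\varepsilon$ of $u(\cdot-h)$ in $L^1$.

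This completes the induction step. Adding $w$ does not change the inputs before $t_0$, so $x+w$ is an exact solution up to $t_0$ whose disturbance has changed by $O(\varepsilon)$. Continue it with disturbance $\bar d$. By (5.3) and Gronwall's inequality, the continuation stays within $O(\varepsilon)$ of $\bar x$.

**(Piecewise regular feedback.)** For each $s\in I$, let $z(s)$ be the first vector, in an enumeration of $\mathbb Q^n$, for which $k$ is continuous at $\bar x(s)+z(s)/j$ for all large integers $j$, with values tending to $u(s)$. The function $z$ is measurable and countably valued. Hence, outside a set of arbitrarily small measure, it agrees with a smooth function $\tilde z$ supported in the interior of $I$.

Take $w=\tilde z/j$ with $j$ large. Outside a set of small measure, $\bar x+w$ is a continuity point of $k$, and $k(\bar x+w)$ is close to $u$. By dominated convergence, $k(x+w)$ is close to $u$ in $L^1$ whenever $x$ is close enough to $\bar x$.

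**(General feedback.)** Partition $I$ into intervals $I_a$ of length at most $\varepsilon$, with interior points $s_a$, such that the step function with values $u(s_a)$ is $\varepsilon/2$-close to $u$ in $L^1$. By the definition of $K$, there are points $y_a$ arbitrarily near $\bar x(s_a)$ with $k(y_a)$ arbitrarily near $u(s_a)$.

Let $w$ be piecewise affine, with $w(s_a)=y_a-x(s_a)$ and $w=0$ at the ends of $I$. If $y_a$ and $x(s_a)$ are close enough to $\bar x(s_a)$, then $|w|,|\dot w|\le\varepsilon$. Finally, set $\tau(t)=t-s_a$ when $t-h\in I_a$. ∎

Every exact solution with constant delay also solves (5.2). Therefore a piecewise regular feedback steers $R$ to $r$ with margin $\delta$ if and only if its regularization does, up to arbitrarily small losses in $R$ and $\delta$. For this class, the regularity required in [18] introduces no conservatism.

**Remark 2.** For a general Borel feedback, the last assertion of Theorem 4 fails. Let $A\subset\mathbb R^2$ be a union of open discs whose diameters sum to at most $h/4$, and which accumulate at every point of the $x_1$-axis. Consider

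$$
\dot x_1=1+d_1,\qquad\dot x_2=\mathbf 1_A(x(t-h))+d_2.
$$

The curve $(t,\max\{0,t-h\})$ is a Krasovskii solution, and a Filippov solution, on $[-h,2h]$. However, an exact solution with $\|d\|\le1/2$ spends time at most $h/2$ in $A$ during $[0,h]$. Its second component therefore grows by at most $h/2+h\|d\|$ during $[h,2h]$.

We now let the delay tend to zero.

**Definition 3.** The feedback $k$ is *robust to small delays* if there is $\beta\in\mathcal{KL}$ with the following property. For all $R,\varepsilon>0$, there is $\delta\in(0,1)$ such that

$$
|x(t)|\le\beta(|x(0)|,t)+\varepsilon,\qquad t\ge0,
$$

for every solution to (5.1) with $|x|\le R$ on $[-1,0]$, $0<\tau(\cdot)\le\delta$, and $\sup_t\int_t^{t+1}|d|\le\delta$.

**Theorem 5.** *The following are equivalent.*

- *(a) The feedback $k$ is robust to small delays.*
- *(b) The solutions of $\dot x\in\operatorname{co}f(x,K(x))$ satisfy $|x(t)|\le\beta(|x(0)|,t)$ for some $\beta\in\mathcal{KL}$.*
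- *(c) There are a smooth, proper, positive definite $V$ and a continuous positive definite $W$ such that $\langle\nabla V(x),f(x,k(x))\rangle\le-W(x)$ for $x\ne0$.*

*If $k$ is piecewise regular, the equivalence remains true when (a) is restricted to constant delays.*

**Proof.** The implication (b)⇒(c) is the smooth converse theorem for upper semicontinuous inclusions with compact convex values [9, 24]. Conversely, the inequality in (c) extends by continuity to $\operatorname{co}f(x,K(x))$ for $x\neq0$, which gives (b).

**(a)⇒(b).** Let $\bar x$ solve the inclusion in (b) on $[0,T]$, and extend it as a constant to negative times. For small $h$, it solves (5.2) with a disturbance $\bar d_h$ that is bounded uniformly in $h$ and satisfies

$$
|\bar d_h(t)|\le|\dot{\bar x}(t)-\dot{\bar x}(t-h)|+O(h),\qquad t\ge h.
$$

Translations are continuous in $L^1$, so $\int_0^T|\bar d_h|\to0$ as $h\to0$.

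Given $\varepsilon$, take $\delta$ from Definition 3 with $R=|\bar x(0)|+1$. For small $h$, Theorem 4 approximates $\bar x$ by solutions to which that definition applies. Hence $|\bar x(t)|\le\beta(|\bar x(0)|,t)+\varepsilon$, and $\varepsilon$ is arbitrary. If $k$ is piecewise regular, only constant delays were used.

**(b)⇒(a).** We may assume $\varepsilon\le R$. Put $B=\beta(R,0)+R$, and choose $T\ge1$ with $\beta(R,T)\le\varepsilon/2$. We claim that, for small $\delta$, every solution with $|x(0)|\le R$ and initial arc bounded by $B$ satisfies

$$
|x(t)|<\beta(|x(0)|,t)+\varepsilon/2\quad\text{on }[0,2T].
$$

Otherwise, take violating solutions $x_j$ with $\delta_j\to0$, each stopped at its first violation. The functions $x_j-\int d_j$ are equi-Lipschitz. By (C), a subsequence converges to a solution of the inclusion that violates (b).

The claim gives $|x|\le\varepsilon$ on $[T,2T]$. Repeating it from the times $T,2T,\dots$ proves (a). ∎

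Condition (c) says that $V$ is a smooth control Lyapunov function. Thus static stabilization that is robust to small delays is possible for exactly the plants for which it is possible under measurement noise [17].

## 6. Conclusions

A positive delay gives a discontinuous loop unique solutions. Together with arbitrarily small disturbances, it also restores the classical obstructions to stabilization. This holds for every locally bounded Borel feedback with finitely many constant delays, even when the measurements and the delays are exact. It gives a reason, independent of sensor noise, to use generalized solutions for systems with memory and to use jumps in their controllers.

Two questions remain open. The smoothed feedback in Corollary 1 is rapidly periodic, and we do not know whether it can be made static when $k$ is. Theorem 5 uses disturbances that are small in the mean, and we do not know whether tolerance of small delays and uniformly small disturbances already forces a smooth control Lyapunov function to exist.

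## Appendix A. Proof of Proposition 1

Put $\sigma=\min\{r,1\}/2$ and $s_+=\max\{s,0\}$. Define an *outer law* and an *inner law* by

$$
k(x)=\begin{cases}
\big(1-x_1,\ -\operatorname{sgn}(x_3)\,(x_1-\tfrac12)_+\big),&|x_3|>\sigma,\\[2pt]
\big(x_2x_3-x_1,\ -\operatorname{sgn}(x_2)\,(|x_2|-\sigma)_+\,(\tfrac\sigma2|x_2|-|x_1-x_2x_3|)_+\big),&|x_3|\le\sigma.
\end{cases}
$$

**(Switching is one-way.)** Suppose that $\big||x_3|-\sigma\big|\le\sigma/8$ and $|y-x|<\sigma^2/8$. We claim that $u=k(y)$ gives

$$
x_3\dot x_3=x_3x_1u_2\le0.\tag{A.1}
$$

We may assume $u_2\ne0$. Note that $y_3$ has the sign of $x_3$, and that $|y_3|>3\sigma/4$.

For the outer law, $y_1>1/2$, so $x_1>0$ and (A.1) follows. For the inner law, $|y_2|>\sigma$ and $|y_1-y_2y_3|<\sigma|y_2|/2$. Hence $y_1\operatorname{sgn}(y_2y_3)>\sigma^2/4$. So $x_1$ has the sign of $y_2y_3$, while $u_2$ has the sign of $-y_2$. This again gives (A.1).

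**(Limit trajectories.)** A *limit trajectory* follows the outer law, without delay, in one of the half-spaces $\pm x_3\ge\sigma$, and then follows the inner law in the slab $|x_3|\le\sigma$. Either part may be absent.

Under the outer law, $x_1\to1$ exponentially. Once $x_1>1/2$, the quantity $|x_3|$ decreases at rate $x_1(x_1-1/2)$. For initial states in $R\mathbb B$, the first part therefore has bounded duration and stays in a bounded set.

Under the inner law, the slab is invariant by (A.1), $|x_2|$ is nonincreasing, and $x_1$ is bounded. Suppose that $\lim|x_2|>\sigma$. Then $u_2=0$ on the $\omega$-limit set, so $x_2$ and $x_3$ are constant along each orbit in this set. Since these orbits are bounded for all time, $x_1=x_2x_3$ on them. But then $u_2\ne0$, a contradiction. Hence $\lim|x_2|\le\sigma$ and $\limsup|x_1|\le\sigma^2$.

The part of the slab where $|x|<3\sigma/2$ is relatively open and forward invariant. By compactness, there are $B$ and $T$ such that all limit trajectories from $R\mathbb B$ satisfy $|x|\le B$, and $|x(t)|<3\sigma/2$ for $t\ge T$.

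**(Small delays.)** While a delayed solution stays in $(B+1)\mathbb B$, we have $|x(t)-x(t-h)|=O(h)$ for $t\ge h$. For small $h$, (A.1) shows that it cannot leave the slab after time $h$. Apart from intervals of total length $O(h)$, it therefore uses the outer law and then the inner law.

Each law is locally Lipschitz on the closure of each component of its region. Hence, as $h\to0$, these solutions accumulate on $[0,2T+1]$ only at limit trajectories. For all small $h$, they consequently satisfy $|x|\le B+1$ on $[0,2T+1]$, and $|x|\le2\sigma\le r$ on $[T,2T+1]$. Repeating the argument from time $T+1$, and so on, completes the proof. ∎
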